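# The Cost of Prescribing a Nearly Uniform Stationary Vector in the Stochastic Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much solvability is lost when the stationary vector is prescribed in the stochastic inverse eigenvalue problem. For a positive probability vector $\pi\in\mathbb R^n$, let $\gamma(\pi)$ be the least factor such that every stochastic spectrum of order $n$, after its non-Perron eigenvalues are divided by that factor, is realized in the same order with stationary vector $\pi$. We prove that $\gamma(\pi)=(\log n)^{1/2+o(1)}$ as $n\to\infty$, provided that $\max_i\pi_i/\min_i\pi_i=(\log n)^{o(1)}$. In particular, the stochastic and doubly stochastic inverse eigenvalue problems agree up to this factor, and no constant factor suffices. The classical rank-one correction gives the factor $n$. The upper bound comes from a multilevel construction that makes exact pole assignment possible with a very small feedback. The lower bound comes from a spectrum whose power sums force every realization to contain a state with many neighbors.

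**Key words.** inverse eigenvalue problem, stochastic matrix, doubly stochastic matrix, stationary vector, pole assignment, trace inequality

**AMS subject classifications.** 15A18, 15A29, 15B51, 60J10, 65F18

## 1. Introduction

A real square matrix $C$ is *stochastic* if its entries are nonnegative and $C\mathbf e=\mathbf e$, where $\mathbf e$ is the vector of ones. A probability vector $\pi$ is *stationary* for $C$ if $\pi^TC=\pi^T$. For the associated Markov chain, $\pi$ describes an equilibrium and the eigenvalues govern the approach to equilibrium.

The stochastic inverse eigenvalue problem (StIEP) asks for a stochastic matrix with a given spectrum. Zhao, Jin, and Bai [17] developed a geometric conjugate gradient method for it. They ended by asking, after Chu and Golub [5, p. 104], how to treat the following variant.

**StIEP-SV.** *Given a self-conjugate list $\{1,\lambda_2,\dots,\lambda_n\}$ and a positive probability vector $\pi\in\mathbb R^n$, find an $n$-by-$n$ stochastic matrix that has this spectrum and has $\pi$ as a stationary vector.*

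For uniform $\pi$ this is the doubly stochastic inverse eigenvalue problem, which is treated numerically in [16]. Such methods presuppose that a solution exists. We therefore ask how far the solvable instances of the StIEP-SV are from those of the StIEP.

Let $\gamma(\pi)$ be the least $\gamma\ge1$ such that, whenever $\{1,\lambda_2,\dots,\lambda_n\}$ is the spectrum of a stochastic matrix, the StIEP-SV is solvable for $\{1,\lambda_2/\gamma,\dots,\lambda_n/\gamma\}$ and $\pi$. Every larger factor then works too, by mixing with $\mathbf e\pi^T$. Put
$$\kappa(\pi):=\max_i\pi_i\big/\min_i\pi_i .$$
The classical tool for this comparison is a theorem of Brauer [4].

**Theorem 1.1.** *If $Z$ has eigenvalues $\mu_1,\dots,\mu_n$ and $Z\mathbf e=\mu_1\mathbf e$, then $Z+\mathbf e\mathbf v^T$ has eigenvalues $\mu_1+\mathbf v^T\mathbf e,\mu_2,\dots,\mu_n$.*

Applied to $\theta A+\mathbf e\pi^T(I-\theta A)$ with $A$ stochastic, it gives $\gamma(\pi)\le1/\min_i\pi_i$. This is $n$ in the uniform case.

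Johnson [7] studied when a stochastic matrix is similar to a doubly stochastic one. Mourad [11] and Rammal, Mourad, Abbas, and Issa [12] studied how a realizable spectrum can be modified so that it has a doubly stochastic realization. We know of no earlier bound of order smaller than $n$ that holds for all spectra, and of no earlier lower bound that tends to infinity.

Two other lines of work do not decide the question. The possible single eigenvalues are known for stochastic matrices [8] and, for $n\ge450$, for doubly stochastic matrices [14]. Both regions contain the disc of radius $\cos(\pi/n)$, so they differ by a factor $1+o(1)$. The realization theorems of Boyle and Handelman [3] and Laffey [9] append zero eigenvalues, whereas here the order is fixed.

In this paper we determine the exponent of growth of $\gamma(\pi)$ for nearly uniform $\pi$. The upper bound needs only logarithmically many power sums of the list to be realizable.

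**Theorem 1.2.** *For every $\eta>0$ the following holds for all sufficiently large $n$. Let $\{1,\lambda_2,\dots,\lambda_n\}$ be a self-conjugate list in the closed unit disc. Suppose that some $n$-by-$n$ stochastic matrix $A$ satisfies*
$$\operatorname{tr}A^k=1+\sum_{j=2}^n\lambda_j^k,\qquad 1\le k\le\lceil\log n\rceil .$$
*Then for every positive probability vector $\pi$ and every $\gamma\ge\kappa(\pi)(\log n)^{1/2+\eta}$, the StIEP-SV for $\{1,\lambda_2/\gamma,\dots,\lambda_n/\gamma\}$ and $\pi$ has an entrywise positive solution.*

**Theorem 1.3.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some $n$-by-$n$ stochastic matrix has a spectrum $\{1,\lambda_2,\dots,\lambda_n\}$ with the following property. If $\gamma\ge1$ and the StIEP-SV is solvable for $\{1,\lambda_2/\gamma,\dots,\lambda_n/\gamma\}$ and $\pi$, then*
$$\gamma^2\kappa(\pi)\ge(\log n)\exp\big(-c\sqrt{\log\log n}\big).$$

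**Corollary 1.4.** *If $n\to\infty$ and $\kappa(\pi)=(\log n)^{o(1)}$, then $\gamma(\pi)=(\log n)^{1/2+o(1)}$. This includes the doubly stochastic case.*

The proofs borrow several known ideas. The upper bound uses Carathéodory's support reduction, pole assignment from control theory [15], and regularization by a small Gaussian perturbation [1, 13]. The lower bound starts from the equality case of the trace inequality of Johnson, Loewy, and London [7, 10], and it uses Behrend's progression-free sets [2].

Section 2 reformulates the problem and collects basic estimates. Section 3 gives the construction and proves Theorem 1.2. Section 4 proves Theorem 1.3, and section 5 contains concluding remarks.

## 2. Reformulation and basic properties

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $J$ for a square matrix of ones. A nonnegative matrix is identified with a weighted digraph. The weight of a walk is the product of the weights of its arcs.

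### 2.1. Reformulation

It suffices to find a nearly nonnegative realization with bounded column sums.

**Lemma 2.1.** *Let $Z\in\mathbb R^{n\times n}$ have spectrum $\{1,\mu_2,\dots,\mu_n\}$. Suppose that $Z\mathbf e=\mathbf e$, that $Z_{ij}\ge-\alpha/n$ for all $i,j$, and that $\sum_i|Z_{ij}|\le\alpha$ for all $j$. If $0<\theta<1/(2\alpha\kappa(\pi))$, then*
$$C=\theta Z+\mathbf e\pi^T(I-\theta Z)$$
*is a positive solution of the StIEP-SV for $\{1,\theta\mu_2,\dots,\theta\mu_n\}$ and $\pi$.*

*Proof.* We have $C\mathbf e=\mathbf e$ and $\pi^TC=\pi^T$, and Theorem 1.1 gives the spectrum. Since $1/n\le\max_i\pi_i$, every entry of $C$ is at least $\min_i\pi_i-2\theta\alpha\max_i\pi_i>0$. ∎

The next lemma explains the factor $\sqrt{\log n}$.

**Lemma 2.2.** *Let $A$ be stochastic and $K\ge1$. There is a nonnegative matrix $B_0$ of the same order such that $\operatorname{tr}B_0^k=\operatorname{tr}A^k$ for $1\le k\le K$, $\|B_0\|\le1$, and all row and column sums of $B_0$ are at most $\sqrt{K+1}$.*

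*Proof.* Among the nonnegative matrices with these $K$ traces and spectral radius at most one, choose $B$ with the fewest nonzero entries. Arcs between different strong components do not affect the spectrum, so there are none. By the Perron–Frobenius theorem there are positive vectors $\mathbf u,\mathbf v$ with $B\mathbf u\le\mathbf u$ and $B^T\mathbf v\le\mathbf v$.

Suppose that row $i$ has more than $K+1$ nonzero entries. The coefficients of $t,\dots,t^K$ in $\det(I-tB)$, together with $(B\mathbf u)_i$, are $K+1$ affine functions of these entries. Move along a line on which all of them are constant until an entry first vanishes. The $K$ traces are preserved by Newton's identities. The spectral radius stays at most one because $B\mathbf u\le\mathbf u$. This contradicts minimality, and the same argument with $\mathbf v$ applies to columns.

Let $B_0=DBD^{-1}$ with $D=\operatorname{Diag}(\sqrt{v_i/u_i})$. The vector $\mathbf x=(\sqrt{u_iv_i})_i$ satisfies $B_0\mathbf x\le\mathbf x$ and $B_0^T\mathbf x\le\mathbf x$, so $\|B_0\|\le1$. The Cauchy–Schwarz inequality now bounds the row and column sums. ∎

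This reduction keeps only $K$ power sums. The main work is to restore the entire spectrum without enlarging the matrix.

### 2.2. Basic properties

**Lemma 2.3.**

(a) *If $\|Y\|\le1/2$, then $|\log\det(I-Y)|\le2\|Y\|_*$.*

(b) *If $T$ is invertible and $\operatorname{rank}(T'-T)\le r$, then $|\det T'|\le|\det T|\,(1+\|T^{-1}\|\,\|T'-T\|)^r$.*

(c) *Let $\xi_1,\dots,\xi_r$ be independent and uniform on a fixed nondegenerate subinterval of $[0,1]$. Let $p$ be a complex polynomial that is affine in each variable, and let $\zeta\in[0,1]^r$. With probability at least $1-e^{-r}$ we have $|p(\xi)|\ge e^{-c_0r}|p(\zeta)|$, where $c_0$ depends only on the interval.*

*Proof.* Part (a) follows from the series $-\sum_k\operatorname{tr}Y^k/k$. Part (b) holds because $T^{-1}(T'-T)$ has at most $r$ nonzero eigenvalues.

For (c), assume $p(\zeta)\ne0$. Integration in one variable gives
$$\mathbb E|a+b\xi_1|^{-1/2}\le c_1(|a|+|b|)^{-1/2}\le c_1|a+b\zeta_1|^{-1/2}$$
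for complex $a,b$. Replacing the variables one at a time yields $\mathbb E|p(\xi)|^{-1/2}\le c_1^r|p(\zeta)|^{-1/2}$. Markov's inequality completes the proof. ∎

Fix a set $\mathcal N$ of $O(n^{68})$ points of the disc $|z|\le1/4$ such that every point of the disc is within $n^{-34}$ of $\mathcal N$.

**Lemma 2.4.** *Let $X$ be a real matrix of order $p\in[n/2,n]$ with $\|X\|\le1$, and let $G$ have independent standard normal entries. With probability $1-o(1)$, uniformly in $X$, the eigenvalues of $X+n^{-3}G$ are at mutual distances at least $n^{-33}$, and*
$$\|(zI-X-n^{-3}G)^{-1}\|\le n^{75}\qquad\text{for all }z\in\mathcal N .$$

*Proof.* By [1, Theorem 1.6], for $p\ge16$ and $0<\sigma<1$, the probability that two eigenvalues of $X+\sigma p^{-1/2}G$ are within distance $s$ is at most
$$15(\|X\|+7)^3p^3\sigma^{-5/2}s^{1/3}+e^{-2p}.$$
This gives the first assertion.

Condition on all entries of $G$ except $G_{ij}$. By Cramer's rule, the $(j,i)$ entry of the resolvent is either zero or of the form $1/(a-n^{-3}G_{ij})$. Its modulus exceeds $n^{74}$ with probability at most $n^{-71}$. A union bound gives the second assertion. ∎

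Now let $S_1,\dots,S_p$ be subsets of $\{1,\dots,N\}$, not necessarily disjoint. Independently for each $b$, split $S_b$ uniformly at random into $m_b\ge2$ labeled classes of equal size $s_b$. Let the columns of $U_b$ be the indicator vectors of these classes divided by $\sqrt{s_b}$, and let $U=[U_1,\dots,U_p]$.

**Lemma 2.5.** *Fix $\vartheta>1$, and let $X$ be a real matrix with $\|X\|\le r/\vartheta$. For $|t|\le1/r$ we have*
$$U^T(I-tX)^{-1}U=\bigoplus_bg_b(t)I_{m_b}+\Theta(t)+E(t),$$
*where $\Theta(t)$ is constant on each of its $p^2$ blocks, and*
$$\mathbb E\sup_{|t|\le1/r}\|E(t)\|_F=O\Big(\Big(\sum_bm_b\sum_bs_b^{-1}\Big)^{1/2}\Big).$$
*The function $g_b$ is an average of the functions $\mathbf v^T(I-tX)^{-1}\mathbf v$ over real unit vectors $\mathbf v$ supported in $S_b$. In particular, $\operatorname{Re}g_b\ge1/2$.*

*Proof.* Let $E(t)$ be the left side minus its expectation. The expectation is invariant under relabeling the classes of any $S_b$, so it has the stated form. Here $g_b(t)=\mathbb E\,\mathbf v^T(I-tX)^{-1}\mathbf v$, where $\sqrt2\,\mathbf v$ is the difference of two columns of $U_b$. The Hermitian part of $(I-tX)^{-1}$ is at least $I/2$, because $\|tX\|<1$.

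The random transposition walk on the permutations of a set $S$ has spectral gap $2/|S|$ [6]. Equivalently, every vector-valued function $f$ of a uniform permutation satisfies
$$\operatorname{Var}f\le\frac1{4|S|}\sum_{x,y\in S}\mathbb E\|f^{xy}-f\|^2,$$
where $f^{xy}$ is its value after $x$ and $y$ are exchanged. For independent permutations the right sides add, by the Efron–Stein inequality.

Take $f=U^TTU$ with $\|T\|\le1$. Exchanging $x,y\in S_b$ changes $U$ by a matrix of the form $s_b^{-1/2}(\mathbf e_y-\mathbf e_x)(\mathbf e_i-\mathbf e_j)^T$. Hence
$$\|f^{xy}-f\|_F^2=O\Big(s_b^{-1}\sum_{v\in\{x,y\}}\big(\|\mathbf e_v^TTU\|^2+\|U^TT\mathbf e_v\|^2\big)+s_b^{-2}\Big).$$
Both $\|TU\|_F^2$ and $\|U^TT\|_F^2$ are at most $\sum_bm_b$. Thus $\operatorname{Var}f=O(\sum_bm_b\sum_bs_b^{-1})$. Apply this to $T=(\vartheta X/r)^k$ and sum the Neumann series. ∎

## 3. A multilevel construction

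Fix $0<\delta\le\min\{\eta/5,1/10\}$ and let $n$ be large. All estimates in this section are uniform in the data, and their constants depend only on $\delta$. Put
$$\mathsf L=\log n,\qquad Q=\lceil\mathsf L\rceil,\qquad\beta=\mathsf L^{-1/2-4\delta},\qquad\vartheta=e^{\delta/72},$$
$$\phi(z)=\prod_{j=2}^n(z-\beta\lambda_j),\qquad\widehat\phi(t)=\prod_{j=2}^n(1-\beta\lambda_jt).$$
Choose an integer $q\in[\mathsf L^{1+\delta},2\mathsf L^{1+\delta}]$ such that $Q$ divides $N:=n-q$.

We shall build a matrix with characteristic polynomial $(z-1)\phi(z)$ to which Lemma 2.1 applies with $\alpha=O(1)$. We first construct a matrix of order $N$ whose characteristic polynomial is much larger than $\phi$ on $\mathcal N$. The remaining $q$ states then form a path through which a very small feedback assigns all the eigenvalues.

### 3.1. The algorithm

The matrix of order $N$ contains cycles of decreasing length and increasing weight, one on each *level*. Each cycle compensates for the smallness of the determinant near the eigenvalues created by the preceding one.

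Let $x_1=1$ and $x_{a+1}=x_a\sqrt{\ell_a}$, where
$$(\ell_a,s_a)=\begin{cases}(\mathsf L^\delta,\ 1)&\text{if }x_a<\mathsf L^{32}\quad(\text{a dense level}),\\ (x_a^{1/8},\ \lceil x_a^{1/2}\rceil)&\text{otherwise}\quad(\text{a thin level}).\end{cases}$$
Let $h$ be the first index with $x_h\ge n^{8/9}$. Put $m_a=\lceil n/x_a\rceil$ for $2\le a\le h$, and $m_1=N-\sum_{a=2}^hm_as_a=n-o(n)$. Partition $\{1,\dots,N\}$ into sets $S_1,\dots,S_h$ with $|S_a|=m_as_a$. The sets belonging to thin levels have $O(n\mathsf L^{-16})$ elements in total. The weights of the levels are
$$\epsilon_a=\vartheta^{4(a-1)}\mathsf L^{-1/2-2\delta},\qquad1\le a\le h .$$

We add a final level, also called thin, with
$$S_{h+1}=\{1,\dots,N\},\qquad m_{h+1}=\ell_{h+1}=Q,\qquad s_{h+1}=N/Q,\qquad\epsilon_{h+1}=1/32 .$$
Define radii $r_a=\vartheta^{4a-6}\epsilon_1$ for $1\le a\le h+1$, and $r_{h+2}=1/4$. Thus $[r_a,r_{a+1}]=[\vartheta^{-2}\epsilon_a,\vartheta^2\epsilon_a]$ for $a\le h$.

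There are $O(1)$ dense levels, and $x_{a+1}=x_a^{17/16}$ for thin $a<h$. It follows that
$$h\le18\log\mathsf L,\qquad r_{h+1}\le\mathsf L^{-1/2-\delta},\qquad n^{1/18}\le m_h\le2\ell_h,\tag{3.1}$$
$$\sum_{b\ge a}m_b\le2m_a\quad\text{for all }a,\qquad m_{a+1}\ge\frac{m_a}{2\sqrt{\ell_a}}\quad\text{for }a<h,\tag{3.2}$$
$$\sum_{b\ge a}s_b^{-1}\le2s_a^{-1}\le2\ell_a^{-4}\quad\text{for thin }a.\tag{3.3}$$

**Algorithm 3.1 (a multilevel construction).**

*Step 0.* Take $B_0$ from Lemma 2.2 with $K=Q$. Delete its last $q$ rows and columns, and add the multiple of $I_N$ that restores the trace. Call the result $B_1$, and set $B=\beta B_1$ and $X=B$.

*Step 1.* Split each $S_a$ at random into $m_a$ classes of size $s_a$, and form $U_a$ as in section 2.2. Identify each class with its column of $U_a$.

*Step 2.* For $a=1,\dots,h$, link the classes of level $a$ into a directed cycle as follows. Initially each class is a path by itself. While there are several paths, choose the last class $\mathbf u$ of one path and the first class $\mathbf v$ of another so as to minimize
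$$\mathbf v^T(I-X/r_{a+1})^{-1}\mathbf u .$$
Insert the arc $\mathbf u\to\mathbf v$ and add $\epsilon_a\mathbf u\mathbf v^T$ to $X$. When one path remains, close it and update $X$ in the same way. Link the classes of level $h+1$ cyclically in the order of their labels.

*Step 3.* On the cycle of level $a$, mark $\lceil m_a/\lfloor\ell_a\rfloor\rceil$ arcs whose removal leaves paths with at most $\ell_a$ classes each. For $a\le h$, give the marked arcs independent weights, uniform on $[1/\vartheta,1]$. All other arcs have weight one. Let $P_a$ be the weighted adjacency matrix of the cycle, and set $R_a=\epsilon_aU_aP_aU_a^T$.

*Step 4.* Draw an independent standard Gaussian matrix $G$, and set
$$W_a=B+n^{-3}G+\sum_{b<a}R_b,\qquad W=W_{h+2}.$$

We have $B\ge0$ and $\|B\|\le2\beta$, and the row and column sums of $B$ are $o(1)$. The event $\|n^{-3}G\|\le n^{-2}$ has probability $1-o(1)$, and the deterministic estimates below are made on this event.

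Since $S_1,\dots,S_h$ are disjoint,
$$\|W_1\|\le3\beta,\qquad\|W_a\|\le r_a/\vartheta\quad(1\le a\le h+1).\tag{3.4}$$
In the same way, $\|X\|\le r_{a+1}/\vartheta$ while level $a$ is being linked. If $|z|\ge r_a$ and $\mathbf v$ is supported in $S_a\cup\dots\cup S_h$, then $W_a\mathbf v=W_1\mathbf v$, so
$$\|(I-W_a/z)^{-1}\mathbf v-\mathbf v\|=O(\mathsf L^{-2\delta})\|\mathbf v\|.\tag{3.5}$$

### 3.2. Determinant estimates

**Lemma 3.2.** *For $1\le a\le h+1$ and $|t|\le1/r_a$,*
$$\log\frac{\det(I-tW_a)}{\widehat\phi(t)}=O\big(\beta|t|+(q\beta^2+h\mathsf Lr_a^2)|t|^2\big).$$
*In particular, the left side is $o(q)$ on this disc, and it is $o(1)$ for $|t|\le128$.*

*Proof.* Put $p_k=\sum_{j\ge2}\lambda_j^k$. Then $\operatorname{tr}B_1-p_1=1$. Since $\|B_0-(B_1\oplus0)\|_*\le3q$, we have
$$|\operatorname{tr}B_1^k-p_k|\le1+3qk2^{k-1}\qquad\text{for }k\le Q .$$
For $k>Q$ the difference is at most $2n2^k\le2(2e)^k$. Hence it is $O(q6^k)$ for every $k$. As $\beta|t|=o(1)$, we obtain
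$$\log\frac{\det(I-tB)}{\widehat\phi(t)}=O(\beta|t|+q\beta^2|t|^2).$$

Next consider Step 2 on level $b\le h$, and put $t_0=1/r_{b+1}$. Inserting an arc multiplies $\det(I-t_0X)$ by
$$1-t_0\epsilon_b\mathbf v^T(I-t_0X)^{-1}\mathbf u .$$
This factor lies between a positive constant and one. Indeed, its reciprocal is $1+t_0\epsilon_b\mathbf v^T(I-t_0X')^{-1}\mathbf u$, where $X'$ is the updated matrix, and both resolvents are nonnegative with norm $O(1)$.

When there are $j\ge2$ paths, the sum of $\mathbf v^T(I-t_0X)^{-1}\mathbf u$ over all first classes $\mathbf v$ and last classes $\mathbf u$ is $O(j)$. There are $j(j-1)$ admissible pairs, so the chosen value is $O(1/j)$. The whole level therefore decreases $\log\det(I-t_0X)$ by $O(\mathsf L)$.

Let $X_b=B+\sum_{c<b}R_c$. The series
$$\log\frac{\det(I-tX_b)}{\det(I-tX_{b+1})}=\sum_k\frac{t^k}k\big(\operatorname{tr}X_{b+1}^k-\operatorname{tr}X_b^k\big)$$
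has nonnegative coefficients. They can only increase when the marked weights are raised to one, which gives the matrices of Step 2. The linear coefficient is $\operatorname{tr}R_b=0$. Thus the series is $O(\mathsf Lr_{b+1}^2|t|^2)$ for $|t|\le t_0$.

Sum these bounds over $b<a$. By Lemma 2.3(a), the Gaussian term contributes $O(|t|/n)$. The final assertions follow from (3.1). ∎

**Proposition 3.3.** *With probability $1-o(1)$, every $z\in\mathcal N$ satisfies*
$$\max_{|z'-z|\le n^{-2}}|\phi(z')|\le3^{-q}|\det(zI-W)|.\tag{3.6}$$

*Proof.* By Lemma 2.4 we may assume that $\|(zI-W)^{-1}\|\le n^{75}$ on $\mathcal N$.

*The disc $|z|\le r_1$.* Let $D$ be the union of the sets $S_a$ of the dense levels, and let $R$ be the restriction to $D$ of the sum of their matrices $R_a$. Then $R$ is a direct sum of $O(1)$ long cycles with arc weights at least $\vartheta r_1$. Hence
$$|\det(zI-R)|\ge\tfrac12(\vartheta r_1)^{|D|},\qquad\|(zI-R)^{-1}\|=O(1/r_1).$$
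By Lemma 2.3(a), subtracting the principal submatrix $(W_1)_{DD}$ changes the logarithm of the determinant by $o(n)$. The matrix $(zI-R-(W_1)_{DD})\oplus I$ differs from $zI-W$ by a matrix of rank $O(n\mathsf L^{-16})$. Lemma 2.3(b) gives
$$\log|\det(zI-W)|\ge n\log(\vartheta r_1)-o(n).$$
The left side of (3.6) is at most $(r_1+2\beta)^{n-1}=r_1^ne^{o(n)}$, so (3.6) holds.

*Reduction on an annulus.* Let $r_a\le|z|\le r_{a+1}$ with $1\le a\le h+1$. Put
$$U=[U_a,\dots,U_{h+1}],\qquad\Phi=\bigoplus_{b\ge a}\epsilon_bP_b,\qquad\Gamma=U^T(I-W_a/z)^{-1}U,\qquad T=I-z^{-1}\Phi\Gamma .$$
Then $\det(zI-W)=\det(zI-W_a)\det T$. By Lemma 3.2, the left side of (3.6) is at most
$$2|\phi(z)|=|z|^{q-1}e^{o(q)}|\det(zI-W_a)|.$$
Since $|z|\le1/4$, it suffices to prove that
$$\log|\det T|\ge-o(q).\tag{3.7}$$
The inverse $T^{-1}=I+\Phi U^T(zI-W)^{-1}U$ has norm $n^{O(1)}$. So Lemma 2.3(b) gives
$$\log|\det T|\ge\log|\det T'|-O\big(\mathsf L\operatorname{rank}(T'-T)\big)\quad\text{whenever }\|T'\|=n^{O(1)}.\tag{3.8}$$

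*A reference matrix.* Let $\Delta=\bigoplus_{b\ge a}g_bI_{m_b}$, where $g_b=1+o(1)$ for $b\le h$ and $1/2\le|g_{h+1}|=O(1)$. Put $w_b=g_b\epsilon_b/z$. Let $\Phi_0$ be obtained from $\Phi$ by setting all marked weights of level $a$ to zero if $|w_a|\le1+1/\ell_a$, and to one otherwise. Define $T_0=I-z^{-1}\Phi_0\Delta$.

In the first case, the block of $T_0$ on level $a$ has determinant one, and its Neumann series has at most $\ell_a$ terms, each of norm at most $e$. In the second case the block is $I-w_aP$ for a cyclic permutation matrix $P$. Its least singular value and the modulus of its determinant are then both at least $|w_a|-1$.

For $b>a$, all arc weights of the cycle $w_bP_b$ have modulus at least $\vartheta^{1/2}$. Thus $|\det(I-w_bP_b)|\ge\vartheta^{m_b/3}$ and $\|(I-w_bP_b)^{-1}w_bP_b\|=O(1)$. Altogether, with a constant $c>0$ and with $m_{h+2}:=0$,
$$\|T_0^{-1}z^{-1}\Phi_0\|=O(\ell_a),\qquad\log|\det T_0|\ge cm_{a+1}-\mathsf L.\tag{3.9}$$
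If $a<h$, these bounds remain true when the block of level $h+1$ is omitted.

*Dense levels.* Let $a$ be dense, so that $a<h$. Let $T'$ be the principal submatrix of $T$ on levels $a,\dots,h$, and take $g_b=1$. By (3.5), the corresponding part of $\Gamma$ is within $O(\ell_a^{-2})$ of the identity in norm.

Condition on everything except the marked weights of level $a$. Then $\det T'$ is affine in each of these weights. At the values used to define $\Phi_0$, the matrix $T'$ equals $T_0(I-Y)$ with $\|Y\|=O(1/\ell_a)$, where the last block of $T_0$ is omitted. Its order is at most $2m_a$. By Lemma 2.3(a), (c) and (3.9),
$$\log|\det T'|\ge cm_{a+1}-O(m_a/\ell_a)$$
with probability at least $1-e^{-m_a/\ell_a}$.

Since $m_a/\ell_a\ge n\mathsf L^{-33}$, this holds with probability $1-o(1)$ for all dense levels and all relevant $z\in\mathcal N$ at once. Applying (3.8) to $T'\oplus I_Q$ costs $O(\mathsf L^2)$. By (3.2) the term $cm_{a+1}$ dominates both losses, which proves (3.7).

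*Thin levels.* Let $a$ be thin, and put $\omega=(\log\mathsf L)^2$. The matrix $W_a$ is independent of $U_a,\dots,U_{h+1}$. Apply Lemma 2.5 with (3.2)–(3.4), followed by Markov's inequality. With probability $1-o(1)$, for all thin $a$ and all $|z|\ge r_a$,
$$\Gamma=\Delta+\Theta+E,\qquad\operatorname{rank}\Theta\le h+1,\qquad\|E\|_F\le\omega\sqrt{m_a}\,\ell_a^{-2}.$$
By (3.5) and Lemma 2.5, this $\Delta$ has the properties required above.

Put $Y=T_0^{-1}z^{-1}\Phi_0E$. Then $\|Y\|_*=O(\omega m_a/\ell_a)$, and $T-T_0(I-Y)$ has rank $O(h+m_a/\ell_a)$. Obtain $Y_1$ from $Y$ by replacing the singular values larger than $1/2$ by zero. There are at most $2\|Y\|_*$ of them. Apply (3.8) to $T_0(I-Y_1)$, and then Lemma 2.3(a) and (3.9). This gives
$$\log|\det T|\ge cm_{a+1}-O\big(\omega\mathsf L(1+m_a/\ell_a)\big).$$
If $a<h$, then $\sqrt{\ell_a}\ge\mathsf L^2$, and the first term dominates by (3.1) and (3.2). If $a$ is $h$ or $h+1$, then $m_a\le2\ell_a$, and the loss is $O(\omega\mathsf L)=o(q)$. This proves (3.7) in every case. ∎

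### 3.3. Assigning the spectrum

From now on let $\Pi=I-J/N$ and $Y=\Pi W\Pi$. Let $\psi$ be the characteristic polynomial of the restriction of $Y$ to $\mathbf e^\perp$. Define real numbers $f_k$ by the expansion
$$\frac{\widehat\phi(t)}{(1-t/64)\det(I-tY)}=1-\sum_{k\ge1}f_kt^k.\tag{3.10}$$
These numbers will be matrix entries. The purpose of level $h+1$ is to make them nearly nonnegative.

**Lemma 3.4.** *With probability $1-o(1)$, we have $f_k\ge-O(1/n)$ uniformly in $k$, and $\sum_k|f_k|\le1/50$.*

*Proof.* Write $U=U_{h+1}$, $P'=P_{h+1}-J/Q$, and $Y_0=\Pi W_{h+1}\Pi$. Then $Y=Y_0+\frac1{32}UP'U^T$. Cramer's rule and Lemma 3.2 give, for $|t|\le128$,
$$\det(I-tY_0)=\det(I-tW_{h+1})\,\frac{\mathbf e^T(I-tW_{h+1})^{-1}\mathbf e}N=(1+o(1))\,\widehat\phi(t).$$
By Lemma 2.5, with probability $1-o(1)$ we have on the same disc
$$U^T(I-tY_0)^{-1}U=g(t)I+\theta(t)J+E(t),\qquad g=1+o(1),\qquad\|E\|_*\le n^{-1/3}.$$
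Now $P'J=0$, and the nonzero eigenvalues of $P'$ are the $Q$th roots of unity other than one. Put $w=tg(t)/32$. For $|t|\le16$ we have $|w|\le0.6$, and hence
$$\frac{\det(I-tY)}{\det(I-tY_0)}=\frac{1-w^Q}{1-w}\big(1+O(n^{-1/3})\big)=\frac{1+O(n^{-1/3})}{1-w}.$$
So on $|t|\le16$ the left side of (3.10) equals $a(t)/(1-t/64)+O(n^{-1/3})$, where
$$a(t):=\frac{(1-w)\widehat\phi(t)}{\det(I-tY_0)}=1-\frac t{32}+o(1)$$
uniformly on the larger disc $|t|\le128$, on which $a$ is analytic. Cauchy's estimates give, uniformly in $k\ge1$,
$$f_k=(1+o(1))\,64^{-k}+O(n^{-1/3}16^{-k}).$$
This bounds $\sum_k|f_k|$. If $f_k<0$, then $4^{-k}=O(n^{-1/3})$, and therefore $|f_k|=O(1/n)$. ∎

*Proof of Theorem 1.2.* In an orthonormal basis of $\mathbf e^\perp$, the compression of $G$ again has independent standard normal entries. So Lemma 2.4 also applies to the restriction of $Y$. Fix an outcome for which this conclusion, Proposition 3.3, and Lemma 3.4 all hold.

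The zeros $z_1,\dots,z_{N-1}$ of $\psi$ lie in $|z|\le1/4$ and are $n^{-33}$-separated. For each $j$ choose $z\in\mathcal N$ within $n^{-34}$ of $z_j$. Then
$$|\psi(z)|\le n^{-34}(1+1/n)^n|\psi'(z_j)|\le|\psi'(z_j)| .$$
The matrix $zI-W$ differs by rank at most two from the direct sum of $(zI-Y)|_{\mathbf e^\perp}$ and the identity on the span of $\mathbf e$. Lemma 2.3(b) gives $|\det(zI-W)|\le n^{O(1)}|\psi(z)|$. By (3.6),
$$|\phi(z_j)/\psi'(z_j)|\le n^{O(1)}3^{-q}.\tag{3.11}$$

Let $\mathbf x_j\in\mathbf e^\perp$ be a unit eigenvector of $Y$ for $z_j$. Each $\mathbf x_j$ has a coordinate of modulus at least $N^{-1/2}$. For $\mathbf b$ uniform in $[1/N,2/N]^N$, the probability that $|\mathbf b^T\mathbf x_j|<n^{-3}$ is therefore at most $2n^{-3/2}$. Fix $\mathbf b$ in this cube with $|\mathbf b^T\mathbf x_j|\ge n^{-3}$ for all $j$, and set
$$\mathbf y=-\sum_j\frac{\phi(z_j)}{\psi'(z_j)}\,\frac{\mathbf x_j}{\mathbf b^T\mathbf x_j}.$$
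This vector is real and orthogonal to $\mathbf e$. Since $q/\log n\to\infty$, (3.11) gives $\|\mathbf y\|\le n^{-2}$.

Put
$$M=Y+\frac JN=\Pi W_{h+1}\Pi+R_{h+1}+\frac{31}{32}\,\frac JN .$$
The entries of $W_{h+1}$ are at least $-n^{-2}$, and its absolute row and column sums are $o(1)$. Hence the entries of $\Pi W_{h+1}\Pi$ are at least $-o(1/N)$. So $M$ is doubly stochastic, with characteristic polynomial $(z-1)\psi(z)$.

Let $F$ be the $q$-by-$q$ matrix with first column $(f_1,\dots,f_q)^T$, ones on the superdiagonal, $F_{qq}=1/64$, and zeros elsewhere. Then
$$\det(I-tF)=\Big(1-\frac t{64}\Big)\Big(1-\sum_{k<q}f_kt^k\Big)-f_qt^q .$$
By (3.10), this is the Taylor polynomial of degree $q$ of $\widehat\phi(t)/\det(I-tY)$. Equivalently, $\det(zI-F)$ is the polynomial part of $\phi/\psi$. Define the $n$-by-$n$ matrix
$$Z_0=\begin{pmatrix}F&\mathbf e_q\mathbf b^T\\ \mathbf y\mathbf e_1^T&M\end{pmatrix}.$$
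A Schur complement and the partial fraction expansion of $\phi/\psi$ give
$$\begin{aligned}\det(zI-Z_0)&=(z-1)\psi(z)\big(\det(zI-F)-\mathbf b^T(zI-M)^{-1}\mathbf y\big)\\&=(z-1)\psi(z)\Big(\det(zI-F)+\sum_j\frac{\phi(z_j)}{\psi'(z_j)(z-z_j)}\Big)=(z-1)\phi(z).\end{aligned}$$
The entries of $Z_0$ are at least $-O(1/n)$, and its absolute column sums are at most two.

It remains to normalize the row sums. Put $u_1=1$ and $u_{k+1}=u_k-f_k$ for $k<q$. Let $\mathbf u'=s\mathbf e+(I-Y)^{-1}\mathbf y$, where $s$ is chosen so that
$$\mathbf b^T\mathbf u'=\tfrac{63}{64}u_q-f_q .$$
Then $\mathbf u=(u_1,\dots,u_q,\mathbf u')$ satisfies $Z_0\mathbf u=\mathbf u$. We have $|u_k-1|\le1/50$ and $1\le\mathbf b^T\mathbf e\le2$, so all entries of $\mathbf u$ lie in $[1/3,2]$.

Consequently $Z=\operatorname{Diag}(\mathbf u)^{-1}Z_0\operatorname{Diag}(\mathbf u)$ satisfies the hypotheses of Lemma 2.1 with $\alpha=O(1)$ and $\mu_j=\beta\lambda_j$. Apply that lemma with $\theta=1/(\beta\gamma)\le\mathsf L^{-\delta}/\kappa(\pi)$. ∎

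## 4. A matching lower bound

The notation of this section is independent of that of section 3.

### 4.1. The spectrum

Behrend [2] proved that, for large $d$, there are $d+1$ distinct integers in an interval of length $d\exp(O(\sqrt{\log d}))$ that contain no three-term arithmetic progression. After a translation we obtain such integers
$$a_0,\dots,a_d\in[D,5D/4],\qquad D\le d\exp\big(O(\sqrt{\log d})\big).$$
Put $M=\lceil(\log d)^2\rceil$, $L_i=Ma_i$, $L=\max_iL_i$, and $n_0=\sum_iL_i$. Given $n$, take
$$d=\big\lfloor(\log n)\exp(-c'\sqrt{\log\log n})\big\rfloor,$$
where the absolute constant $c'$ is so large that $L\log d=o(\log n)$. Let $m=\lfloor n/n_0\rfloor$. Finally, set
$$\epsilon=1/4,\qquad w_0=\epsilon,\qquad w_i=\epsilon/d\quad(1\le i\le d).$$

We define a nonnegative matrix $A_0$ of order $n_0$ in three steps.

- For each $i=0,\dots,d$, take a directed cycle of length $L_i$ with unit weights and a distinguished vertex $p_i$.
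- Add an arc of weight one from the predecessor of $p_i$ to its successor.
- For $i\ge1$, add the arcs $p_0\to p_i$ and $p_i\to p_0$, each of weight $\sqrt{w_i}$.

The matrix $A_0$ is irreducible, and its spectral radius $\rho$ lies in $[1,3]$. Thus $A_0/\rho$ is diagonally similar to a stochastic matrix. Take the direct sum of $m$ copies of that stochastic matrix, and add $n-mn_0$ states that each jump to a fixed old state. Let $\{1,\lambda_2,\dots,\lambda_n\}$ be the spectrum of the result.

Suppose, for a contradiction, that $C$ solves the StIEP-SV for $\{1,\lambda_2/\gamma,\dots,\lambda_n/\gamma\}$ and $\pi$, where $\gamma\ge1$ and
$$\gamma^2\kappa(\pi)\le d/144.\tag{4.1}$$
Put $X=\gamma\rho C$. Its row sums equal $\gamma\rho$, and stationarity bounds its column sums by $\gamma\rho\kappa(\pi)$. By the Cauchy–Schwarz inequality,
$$\sum_y\sqrt{X_{xy}X_{yx}}\le\sqrt d/4\qquad\text{for every }x.\tag{4.2}$$

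A quantity is *negligible* if it is $O(d^{-p})$ for every fixed $p$, uniformly in all other choices. We write $\approx$ and $\lesssim$ for relations that hold up to a negligible additive error. Note that $L$ and $n_0$ are bounded by powers of $d$. Put
$$\operatorname{Tr}=\frac1m\operatorname{tr},\qquad\tau(f)=\frac1m\sum_xf(x),\qquad g_k(x)=(X^k)_{xx},\qquad c_k=\frac1k\operatorname{Tr}X^k .$$
A set of vertices is called negligible if its size divided by $m$ is negligible. The same normalization applies to the total weight of a family of walks.

**Lemma 4.1.** *We have $c_k=O(d)$ for $k\le6L$, $c_2\approx\epsilon$, and $c_4\approx\epsilon^2/2$. Moreover, $c_k\approx0$ for $L_i/4<k\le L_i/2$, and $c_{L_i+L_j-1}\approx c_{L_i+L_j}\approx0$ for $i\ne j$. The following values hold up to negligible errors. The blank entries are not needed.*

| $j$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
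|---|---|---|---|---|---|---|---|
| $c_{L_i+j}$ | | $1$ | $1$ | $0$ | $w_i$ | $0$ | $\epsilon w_i$ |
| $c_{2L_i+j}$ | $1/2$ | $1$ | $1/2$ | | $w_i$ | | $\epsilon w_i+w_i^2/2$ |

*Proof.* We have $\operatorname{tr}X^k=m\operatorname{tr}A_0^k+(\gamma\rho)^k-\rho^k$. For $k\le6L$, the last two terms are at most $d^{3L}=n^{o(1)}$ in modulus. So $c_k$ agrees, up to a negligible error, with the coefficient of $t^k$ in $-\log\det(I-tA_0)$. A Schur complement onto the vertices $p_i$ gives
$$-\log\det(I-tA_0)=-\sum_{i=0}^d\log(1-t^{L_i-1}-t^{L_i})+\sum_{r\ge1}\frac{t^{2r}}r\Big(\frac\epsilon d\,\chi_0\sum_{i=1}^d\chi_i\Big)^r,\tag{4.3}$$
where
$$\chi_i=1+\frac{t^{L_i}}{1-t^{L_i-1}-t^{L_i}}=1+t^{L_i}+t^{2L_i-1}+t^{2L_i}+\cdots .$$

A monomial of degree at most $6L$ contains at most eight factors of the form $t^{L_i}$ or $t^{L_i-1}$. The coefficients of these monomials in the $r$th term have sum $O(r^8\epsilon^r)$. This gives $c_k=O(d)$ and shows that the terms with $r\ge M/4$ are negligible.

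Each remaining monomial has degree $M(a_{i_1}+\dots+a_{i_p})+j$ with $0\le p\le8$ and $-8\le j<M/2$. The degree determines both $j$ and the sum in parentheses. No such degree lies in $(L_i/4,L_i/2]$.

Sums with $p=0$, $p=1$, $p=2$, and $p\ge3$ lie in disjoint ranges. The only representation of $2a_i$ is $a_i+a_i$. A sum of two distinct $a_i$ therefore arises only from the second part of (4.3), and then $j\ge2$.

The other values are the coefficients in
$$-\log(1-t^{L_i-1}-t^{L_i})-\log\big(1-t^2(\epsilon+w_i(\chi_i-1))\big),$$
which collects the monomials that involve no index other than $i$. ∎

### 4.2. The structure of a realization

Deleting a negligible vertex set $S$ changes each $c_k$ with $k\le3L$ only negligibly. Indeed, the closed walks of length $k$ that meet $S$ have normalized weight at most
$$k\,\tau(1_Sg_k)\le k\,\tau(1_S)^{1/2}\tau(g_{2k})^{1/2}\approx0.\tag{4.4}$$
Deletion also preserves (4.2). We shall delete two such sets and continue to call the matrix $X$.

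**Lemma 4.2.** *After a negligible set is deleted, the vertices are partitioned into directed cycles, called rings. A ring of type $i$ has length $L_i$ and weight $\approx1$. For each $i$, the number of rings of type $i$ divided by $m$ is $\approx1$.*

*Proof.* Put $u_i=g_{L_i}$. Then $u_iu_j\le g_{L_i+L_j}$. Lemma 4.1 gives $\tau(u_i)\approx\tau(g_{2L_i})\approx L_i$, and $\tau(u_iu_j)\approx0$ for $i\ne j$. Since $\tau(1)\approx\sum_iL_i$, expansion of the square yields
$$\tau\Big(\big(1-\sum_iu_i\big)^2\Big)+\sum_i\tau(g_{2L_i}-u_i^2)\approx0.\tag{4.5}$$
All terms are nonnegative. By Markov's inequality, every vertex outside a negligible set has a *type* $i$, meaning that $u_i\approx1$ and $u_j\approx0$ for $j\ne i$. By (4.4), the set $V_i$ of vertices of type $i$ satisfies $\tau(1_{V_i})\approx L_i$, and the other vertices contribute negligibly to $\tau(u_i)$.

Fix $i$, and let $p_{xy}=X_{xy}(X^{L_i-1})_{yx}$, so that $\sum_yp_{xy}=u_i(x)$. Regrouping the factors gives
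$$\sum_xp_{xy}p_{xy'}\le(X^{L_i})_{yy'}(X^{L_i})_{y'y}.$$
For $x\in V_i$, let $s(x)$ be a vertex $y$ that maximizes $p_{xy}$. Then
$$\frac1m\sum_{x\in V_i}u_i(x)\big(u_i(x)-p_{x,s(x)}\big)\le\frac1m\sum_x\sum_{y\ne y'}p_{xy}p_{xy'}\le\tau(g_{2L_i}-u_i^2)\approx0 .$$
Consider the closed walks of length $L_i$ whose first step is not of the form $x\to s(x)$ with $x\in V_i$. They have negligible total weight. By rotation, so do the closed walks that have such a step anywhere.

At most one other closed walk of length $L_i$ starts at any vertex, namely the one that follows $s$ inside $V_i$. Hence, for all but a negligible set of $x\in V_i$, this walk exists and has weight $\approx1$. The corresponding orbits of $s$ are disjoint cycles whose lengths divide $L_i$.

If such a length is a proper divisor of $L_i$, it has a multiple $k\in(L_i/4,L_i/2]$, and $g_k\ge1/2$ on the cycle. By Lemma 4.1 these cycles cover a negligible set. The remaining cycles are the rings. ∎

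Write $X=P+B$, where $P$ contains the ring arcs and $B\ge0$ contains all other arcs. As formal power series,
$$\sum_kc_kt^k=-\frac1m\log\det(I-tP)+\sum_{r\ge1}\frac1r\operatorname{Tr}\big(tB(I-tP)^{-1}\big)^r.\tag{4.6}$$
Every term has nonnegative coefficients. The $r$th term counts, with the factor $1/(rm)$, the closed walks that begin with an arc of $B$ and contain exactly $r$ such arcs.

**Lemma 4.3.** *After a further negligible union of rings is deleted, one can choose a vertex on each ring, called its port, such that the principal submatrix $H$ of $X$ on the ports satisfies*
$$\operatorname{Tr}H^2\approx2\epsilon,\qquad\operatorname{Tr}H^4\approx2\epsilon^2 .$$

*Proof.* Fix $i$. For $j\ne i$ we have $\tau(g_{L_i-1}u_j)\le\tau(g_{L_i+L_j-1})\approx0$. So, apart from negligible weight, the closed walks of length $L_i-1$ stay in type $i$. Let $b_r$ be the contribution of these walks to the $r$th term of (4.6). Then $\sum_{r\ge1}b_r\approx1$.

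In a walk with $r$ arcs of $B$, we can insert a full turn of the current ring after any one of those arcs. All the resulting walks are distinct, because the modified run of ring arcs is the only run of length at least $L_i$. Therefore
$$\sum_rrb_r\lesssim c_{2L_i-1}\approx1,$$
and so $b_1\approx1$.

A walk counted by $b_1$ is a cycle that skips exactly one vertex of a ring. Call it a *shortcut*, and let $\theta_R$ be the total weight of the shortcuts of a ring $R$. Summing over the rings of type $i$, we have $m^{-1}\sum_R\theta_R\approx1$.

Any ordered pair of shortcuts of one ring can be spliced at a common vertex, and different pairs give different walks. The term $r=2$ of (4.6) thus gives
$$\frac1{2m}\sum_R\theta_R^2\le c_{2L_i-2}\approx\frac12 .$$
It follows that $m^{-1}\sum_R(\theta_R-1)^2\approx0$. Delete the rings with $\theta_R<1/2$. Each remaining ring has a shortcut of weight at least $1/(2L)$. Choose one, and let the port be the vertex that it skips.

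Every other vertex $x$ of type $i$ satisfies $g_k(x)\le2L\,g_{L_i-1+k}(x)$. Since $c_{L_i+1}\approx c_{L_i+3}\approx0$, the closed walks of length two or four that meet such a vertex have negligible weight. The values of $c_2$ and $c_4$ complete the proof. ∎

*Proof of Theorem 1.3.* Let $E_i$ be the coordinate projection onto the ports of type $i$. No ring arc joins two ports, so $H$ is a principal submatrix of $B$. The compression of $(I-tP)^{-1}$ to the ports is diagonal. Its entry at a port of type $i$ is $1/(1-\omega t^{L_i})$, where $\omega\approx1$ is the weight of the ring.

For $r=2$ and $r=4$, the $r$th term of (4.6) therefore gives
$$\operatorname{Tr}(E_iH^r)\lesssim c_{L_i+r},\tag{4.7}$$
$$\operatorname{Tr}(E_iH^r)+\frac12\sum_{a=1}^{r-1}\operatorname{Tr}(E_iH^aE_iH^{r-a})\lesssim c_{2L_i+r}.\tag{4.8}$$
Since $\sum_iw_i=2\epsilon$, Lemmas 4.1 and 4.3 show that the two sides of (4.7) have approximately equal sums over $i$. Hence each of these inequalities is an approximate equality:
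$$\operatorname{Tr}(E_iH^2)\approx w_i,\qquad\operatorname{Tr}(E_iH^4)\approx\epsilon w_i .$$
Substitution in (4.8) yields
$$\operatorname{Tr}(E_0HE_0H)\approx0,\qquad\operatorname{Tr}(E_iH^2E_iH^2)\lesssim w_i^2 .$$

Put $v_{xy}=H_{xy}H_{yx}$, where $x$ runs over the ports of type $0$ and $y$ over the other ports. We obtain
$$\frac1m\sum v_{xy}\approx\epsilon,\qquad\frac1m\sum v_{xy}^2\le\frac1m\sum_y\big((H^2)_{yy}\big)^2\lesssim\sum_{i=1}^dw_i^2=\frac{\epsilon^2}d .$$
The number of ports of type $0$ divided by $m$ is $\approx1$. So (4.2) gives $m^{-1}\sum\sqrt{v_{xy}}\lesssim\sqrt d/4$. Hölder's inequality
$$\Big(\sum v_{xy}\Big)^3\le\Big(\sum\sqrt{v_{xy}}\Big)^2\sum v_{xy}^2$$
now implies $\epsilon^3\lesssim\epsilon^2/16$. Since $\epsilon=1/4$, this is false for large $d$.

Thus (4.1) is impossible, and $\gamma^2\kappa(\pi)>d/144$. The choice of $d$ gives the theorem. ∎

Corollary 1.4 follows by combining Theorems 1.2 and 1.3.

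## 5. Concluding remarks

For nearly uniform $\pi$, prescribing the stationary vector costs a factor $(\log n)^{1/2+o(1)}$ in the non-Perron eigenvalues, in the worst case. Both bounds reflect the same mechanism. About $\log n$ power sums can force a state to have about $\log n$ neighbors, and balancing the row and column of that state costs the square root of this number.

The results are asymptotic and do not decide every individual instance of the StIEP-SV. The construction is an existence proof in exact arithmetic for very large $n$, and we make no claim about its numerical performance. The factor $(\log n)^{o(1)}$ and the correct dependence on $\pi$ when $\kappa(\pi)$ is large remain open. It also remains open whether the upper bound persists when entries are prescribed as in [17].
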